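# Shape Tolerance and the Cost of Layerability in Affine Formations with at Most $d$ In-Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium unit lets a follower of an affine formation in $\mathbb R^d$ use $k\le d$ in-neighbors in place of $d+1$, but only when the nominal configuration is degenerate. This paper determines what that saving costs for a typical shape. There are $d+1$ leaders, and $N$ agents must lie within $N^{-\alpha}$ of $N$ independent uniform targets in the unit cube. Freely placed relay agents may be added, and sensing range and out-degree are unrestricted. Fix $2\le k\le d$ and put $c=d+1-k$. The following hold with high probability. If $\alpha<k/c$, no relay is needed. If the graph must be layerable (acyclic) and $1/c<\alpha\le k/c$, the least number of relays is $N^{(c\alpha-1)/(k-1)+o(1)}$. If $\alpha>k/c$, the least number is $\frac{c\alpha-k}{(k-1)(\alpha+1)}N+o(N)$, whether or not cycles are allowed. Layerability therefore has a polynomial cost at intermediate tolerances and no first-order cost at fine ones.

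## I. Introduction

In affine formation maneuver control, a few leaders translate, rotate, scale and shear a whole multi-agent system [1]–[3]. This requires an affinely localizable nominal framework. At a generic configuration in $\mathbb R^d$, every follower then needs at least $d+1$ in-neighbors. Zhu, Zhou and Huang [4] showed that fewer can suffice. Their equilibrium unit construction (EUC) builds a layerable graph in which a follower may have only $k\le d$ in-neighbors, provided it lies in their affine hull. Almost no prescribed shape has this property exactly. Two questions therefore decide how far the saving extends:

1. How accurately, and with how many extra agents, can a prescribed shape be formed when every follower has at most $k$ in-neighbors?
2. How much is lost by requiring a layerable graph?

On the side of framework design, sparse graphs have been sought for a configuration that is given exactly. Optimization methods appear in [5], [6], and an incremental method for configurations in general position appears in [7]. These works do not treat the displacement of nominal positions as a design variable.

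On the side of geometry, the closest results concern covering by spanned flats. Alon [8] studied small sets of lattice points whose lines cover a grid. The recent paper [9] finds the optimal order of the covering radius of the flats spanned by $n$ points, and also treats random points. In these problems the spanning points are given and only one generation of flats is used. In a formation, all but $d+1$ of the spanning points must themselves be localized. In return, any agent may support any other, possibly around a cycle, and the design may depend on the shape. Covering lower bounds therefore do not apply to formations, and covering constructions are far from optimal for typical shapes.

This paper answers both questions asymptotically for uniformly random shapes, for all $2\le k\le d$, with unrestricted sensing range and out-degree. There are three contributions: 1) A lower bound on the number of relays is proved for arbitrary graphs and real weights, together with a stronger bound for layerable graphs. 2) EUC frameworks are constructed that match these bounds, in the exponent at intermediate tolerances and in the leading constant at fine tolerances. 3) Equilibrium units joined in cycles are shown to need no relay at the intermediate tolerances $1/c<\alpha<k/c$, where every layerable framework needs polynomially many.

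## II. From Exact Shapes to Shapes with Tolerance

Fix integers $2\le k\le d$ and put
$$c=d+1-k,\qquad Q=[0,1]^d .$$
Thus $c$ is the codimension of the flat spanned by $k$ affinely independent points. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve constants that depend only on fixed parameters, never on $N$ or $\varepsilon$. "With high probability" (whp) means with probability tending to 1 as $N\to\infty$.

### A. Frameworks with Few In-Neighbors

Agent $i$ has nominal position $\chi_i\in\mathbb R^d$ and a nonzero weight $w_{ij}$ for each in-neighbor $j$. Let $\Omega$ be the Laplacian of these weights, and let $\Omega_{ff}$ be its follower block.

**Definition 1.** *($k$-framework)* A $k$-framework has $d+1$ affinely independent leaders, which have no in-neighbors. Every follower $i$ has at most $k$ in-neighbors and satisfies
$$\sum_j w_{ij}(\chi_i-\chi_j)=0, \tag{1}$$
and $\Omega_{ff}$ is invertible. Such a framework is affinely localizable in the sense of [2], [4].

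**Definition 2.** *(Equilibrium unit and layerability [4])* An equilibrium unit is an affinely dependent set of at least three points whose proper subsets are affinely independent. A graph is layerable if it has no directed cycle. An EUC framework is a layerable framework in which every follower forms an equilibrium unit with its in-neighbors.

**Lemma 1.** [4, Theorem 1] If the leaders affinely span $\mathbb R^d$, the graph is layerable, and each follower forms an equilibrium unit with its in-neighbors, then there are weights satisfying (1) with $\Omega_{ff}$ invertible.

The next lemma lets the layerable constructions ignore accidental degeneracies.

**Lemma 2.** *(Sequential placement)* Start from $d+1$ affinely independent leaders. Add agents one at a time, each at an affine combination of at least 2 and at most $k$ earlier agents.

1. After an arbitrarily small change of positions and the deletion of some edges, the result is an EUC $k$-framework with distinct positions.
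2. Any point interior to the leaders' simplex can be occupied by adding $d$ agents in this way.

*Proof.* See Appendix A.

### B. Realization of a Target Shape

**Definition 3.** *(Relay number)* Let $X=(x_1,\dots,x_N)\in Q^N$ and $0<\varepsilon<1$. A $k$-framework on $N+h$ agents realizes $X$ with tolerance $\varepsilon$ if
$$\|\chi_i-x_i\|_\infty\le\varepsilon,\qquad i=1,\dots,N .$$
The first $N$ agents are task agents. The other $h$ are relays and may lie anywhere. Leaders may be of either kind. The least possible number of relays is $h(X,\varepsilon)$, and the least number over layerable frameworks is $h_L(X,\varepsilon)$.

Lemma 2 gives $h(X,\varepsilon)\le h_L(X,\varepsilon)\le dN+d+1$.

**Assumption 1.** The targets $x_1,\dots,x_N$ are independent and uniform in $Q$.

For tolerance $N^{-\alpha}$ with fixed $\alpha>0$, the results involve
$$\beta(\alpha)=\max\Big\{0,\frac{c\alpha-1}{k-1}\Big\},\qquad \rho(\alpha)=\frac{c\alpha-k}{(k-1)(\alpha+1)} .$$

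## III. Lower Bounds on the Number of Relays

Both lower bounds come from one estimate, which assumes nothing about the size of the weights or the conditioning of $\Omega_{ff}$.

**Lemma 3.** *(Probability of a relay number)* Under Assumption 1, for $N\ge d+2$, $h\ge0$ and $n=N+h$,
$$\Pr\big(h(X,\varepsilon)=h\big)\le C^{n}\,(n^k\varepsilon^c)^N\,(n/\varepsilon)^{(k-1)h+d(d+1)} . \tag{2}$$

*Proof.* See Appendix B.

**Theorem 1.** *(Necessary number of relays)* Under Assumption 1, the following hold whp.

1. If $\alpha>k/c$, then $h(X,N^{-\alpha})\ge\rho(\alpha)N-O(N/\log N)$.
2. If $1/c<\alpha\le k/c$, then $h_L(X,N^{-\alpha})\gtrsim N^{\beta(\alpha)}/\log N$.

*Proof.* See Appendix C.

*Remark 1.* The second bound holds because every initial segment of a layerable framework is again a framework. Such a framework must get started while it has few agents, and hence few flats. Critical seed sizes arise for a similar reason in bootstrap percolation [10]. Lemma 3 counts grid cells through connected components, as in the classical entropy bounds for algebraic sets [11], [12].

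## IV. Matching Constructions

The following standard second-moment estimate is used twice.

**Lemma 4.** *(Hitting a set)* Let $U$ be a set of measure $u$ in a product of $r$ probability spaces. Suppose every section obtained by fixing all but one coordinate has measure at most $v$. Draw $n$ independent samples from each space. Then one of the $n^r$ resulting tuples lies in $U$ with probability at least $n^ru/(1+n^rv)$.

*Proof.* Let $Z$ count the tuples in $U$. Given one tuple, any other contains a sample independent of it, so $\mathbb EZ^2\le(1+n^rv)\mathbb EZ$. Apply $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### A. Layerable Frameworks at Intermediate Tolerance

**Theorem 2.** *(Growth from few relays)* Under Assumption 1, let $\alpha\le k/c$ and $\gamma>0$. Whp an EUC $k$-framework realizes $X$ with tolerance $N^{-\alpha}$ and at most $N^{\beta(\alpha)+\gamma}$ relays. In particular, for $1/c<\alpha\le k/c$, whp
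$$h_L(X,N^{-\alpha})=N^{\beta(\alpha)+o(1)} .$$

*Proof.* See Appendix D.

### B. Removal of the Relays by Cycles

**Theorem 3.** *(No relays)* Under Assumption 1, let $\alpha<k/c$. Whp $h(X,N^{-\alpha})=0$. The framework can be chosen with distinct positions, and so that every follower forms an equilibrium unit with its in-neighbors.

*Proof.* See Appendix E.

*Remark 2.* These frameworks satisfy every hypothesis of Lemma 1 other than layerability. For $1/c<\alpha<k/c$, Theorem 1 shows that they must contain cycles. The construction imposes many short chains of units among a set of seed agents, and these chains determine the seeds only jointly. The gap resembles the one between peeling and full linear decoding of sparse erasure codes.

### C. The Exact Rate at Fine Tolerance

**Theorem 4.** *(Relays per task agent)* Under Assumption 1, let $\alpha>k/c$. Then, in probability,
$$\frac{h(X,N^{-\alpha})}{N}\to\rho(\alpha),\qquad \frac{h_L(X,N^{-\alpha})}{N}\to\rho(\alpha).$$
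The limit is attained by EUC $k$-frameworks.

*Proof.* See Appendix F.

*Remark 3.* The constant can be read as a count of digits in base $N$. A task agent needs $c\alpha$ digits of accuracy transverse to its flat, and the choice of its in-neighbors supplies $k$. A relay supplies $(k-1)\alpha$ digits through its weights. It supplies only $k-1$ through its in-neighbors, because its own label carries no information. Counting bounds that are exact to first order are known in other settings, such as Pippenger's theorem on addition chains [13].

Lemma 3 also determines the cost of the worst shape up to a logarithm. The upper bound below is a consequence of the covering estimate in [9]; only the lower bound is new.

**Corollary 1.** *(Arbitrary shapes)* For small $\varepsilon$, with suprema over all $N$ and all $X\in Q^N$,
$$\frac{\varepsilon^{-c/k}}{\log(1/\varepsilon)}\lesssim\sup h(X,\varepsilon)\le\sup h_L(X,\varepsilon)\lesssim\varepsilon^{-c/k}.$$

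*Proof.* See Appendix G.

## V. Planar and Spatial Cases

Under Assumption 1, the results specialize as follows.

| $d$ | $k$ | Intermediate range | $h$ in this range | $h_L$ in this range | Limit of $h/N$ and $h_L/N$ for $\alpha>k/c$ |
|---|---|---|---|---|---|
| 2 | 2 | $1<\alpha<2$ | $0$ | $N^{\alpha-1+o(1)}$ | $(\alpha-2)/(\alpha+1)$ |
| 3 | 2 | $1/2<\alpha<1$ | $0$ | $N^{2\alpha-1+o(1)}$ | $(2\alpha-2)/(\alpha+1)$ |
| 3 | 3 | $1<\alpha<3$ | $0$ | $N^{(\alpha-1)/2+o(1)}$ | $(\alpha-3)/(2\alpha+2)$ |

In space, the typical spacing between targets is of order $N^{-1/3}$. Moving each agent by at most $N^{-0.99}$ reduces the number of in-neighbors from four to two, with no extra agent.

In the plane, tolerance $N^{-3/2}$ costs no relay with cycles and $N^{1/2+o(1)}$ relays without them. A set whose lines cover the square to this tolerance would need order $N^{3/4}$ points. Tolerance $N^{-5}$ costs asymptotically one relay for every two task agents.

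## VI. Conclusion

For uniformly random shapes, $k$ in-neighbors per follower suffice without relays when the tolerance exponent is below $k/c$. Above that exponent a linear number of relays is necessary, and EUC attains the optimal constant. For exponents between $1/c$ and $k/c$, layerability alone forces polynomially many relays. The constructions use knowledge of the whole shape and concern localizability only. They do not bound sensing range, out-degree or convergence rate, and no stabilizing control law is claimed for the cyclic frameworks.

## Appendix

In Appendices D–F it suffices to reach error $O(\varepsilon)$ with $\varepsilon\asymp N^{-\alpha}$, because $\varepsilon$ can first be reduced by a constant factor. In the layerable constructions, the leaders are relays at the vertices of a large simplex. An *anchor* is a relay placed at a chosen point by Lemma 2, at a cost of $d$ relays. We repeatedly use the fact that a uniform point in a fixed cube or ball lies within $C\varepsilon$ of a given flat of dimension at most $k-1$ with probability $O(\varepsilon^c)$.

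### A. Proof of Lemma 2

Process the agents in order, applying the prescribed coefficients to the already perturbed in-neighbors. These in-neighbors have distinct positions, so their affine hull has positive dimension. Move the new agent slightly within this hull to avoid all earlier positions. Then keep a minimal set of its in-neighbors whose affine hull contains it. That set is affinely independent and has at least two members, and all the coefficients are nonzero. It therefore forms an equilibrium unit with the agent, and Lemma 1 applies.

For part 2, let the leaders be $\ell_0,\dots,\ell_d$, and write the point as $\sum\lambda_i\ell_i$ with positive $\lambda_i$ of sum 1. Put $z_j=\sum_{i\le j}\lambda_i\ell_i/\sum_{i\le j}\lambda_i$. Then $z_0=\ell_0$, each $z_j$ lies between $z_{j-1}$ and $\ell_j$, and $z_d$ is the given point. ∎

### B. Proof of Lemma 3

*Step 1. (Number of graphs)* In a realization with the fewest relays, every follower relay has a directed path to a task agent. Otherwise we could delete all those that do not: $\Omega_{ff}$ is block triangular with respect to this division, so the remaining block is invertible.

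Label the task agents first and the relay leaders next. Scan the agents in order of label, list their in-neighbors, and give each newly met relay the next label. This labels every relay.

The graph is described by the labels of the leaders and by $kn$ slots, each marked empty, new or old. Only the old slots need a label, and at least $h-d-1$ slots are new. So it suffices to consider at most
$$3^{kn}\,n^{kN+(k-1)h+2d+2} \tag{B1}$$
graphs.

*Step 2. (Shapes realized by one graph)* Fix a graph with $n_f$ followers. Every follower has an in-neighbor, so we may scale its first weight to 1. Collect the positions and the remaining weights in $z\in\mathbb R^m$, where $m=O(n)$. The left sides of (1) form a polynomial map $\Phi:\mathbb R^m\to\mathbb R^{dn_f}$ of degree at most 2, and
$$m-dn_f\le D:=(k-1)n+d(d+1).$$
Let $\pi z\in\mathbb R^{dN}$ list the coordinates of the task agents.

Choose a maximal family $z^1,\dots,z^T$ of $k$-frameworks on this graph whose projections lie in $[-1,2]^{dN}$ and are pairwise more than $2\varepsilon$ apart in the maximum norm. The shapes realized by the graph have volume at most $T(6\varepsilon)^{dN}$.

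At each $z^t$ the matrix $\Omega_{ff}$ is invertible. Hence, for every sufficiently small $\eta$, a small change of the follower positions moves each $z^t$ into $\Phi^{-1}(\eta)$. The projections remain separated and lie in $[-2,3]^{dN}$.

For a set $I$ of more than $D$ task coordinates, the map $(\Phi,\pi_I)$ takes $\mathbb R^m$ into a space of larger dimension, so its image has measure zero. We can therefore choose a small $\eta$ and a translate of the $\varepsilon$-grid such that no point of $\Phi^{-1}(\eta)$ has more than $D$ task coordinates at grid values. The moved points project into $T$ distinct closed grid cells.

For each such cell $B$, choose $z^*\in\Phi^{-1}(\eta)\cap\pi^{-1}(B)$ for which the set $I$ of task coordinates at grid values is maximal. Consider the connected component of $z^*$ in the real algebraic set
$$\{z:\ \Phi(z)=\eta,\ \pi_Iz=\pi_Iz^*\}. \tag{B2}$$
This component is path connected. Along a path in it from $z^*$, no further task coordinate can reach a grid value, since the first point where one did would contradict maximality. The component therefore determines $B$ up to $2^{|I|}$ choices.

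By Milnor's theorem [11], a subset of $\mathbb R^m$ defined by any number of equations of degree at most 2 has at most $2\cdot3^{m-1}$ components. There are at most $2^{dN}(8/\varepsilon)^D$ relevant sets (B2). Thus $T\le C^n\varepsilon^{-D}$, and the graph realizes a set of shapes of volume at most
$$C^n\varepsilon^{dN-D}=C^n\varepsilon^{cN-(k-1)h-d(d+1)} .$$
Multiplying by (B1) and using $2d+2\le d(d+1)$ gives (2). ∎

### C. Proof of Theorem 1

For part 1, only values $h\le dN+d+1$ occur. For these, (2) is at most
$$C^N N^{(k-1)(\alpha+1)h-(c\alpha-k)N+O(1)} .$$
The sum over $h\le\rho(\alpha)N-C'N/\log N$ tends to zero when $C'$ is large.

For part 2, put $\varepsilon=N^{-\alpha}$ and $s=\lfloor\delta N^{\beta(\alpha)}\rfloor$, where $\delta<1$ is a small constant. Suppose a layerable realization has at most $h_0\le s$ relays. Order its agents topologically, leaders first, and stop after the $s$-th task agent. Since $\Omega_{ff}$ is triangular, this initial segment is a $k$-framework. Hence some $s$ of the targets have relay number at most $h_0$.

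By (2) and $\binom Ns\le(eN/s)^s$, this has probability at most
$$(h_0+1)\,(CNs^{k-1}\varepsilon^c)^s\,(2s/\varepsilon)^{(k-1)h_0+d(d+1)} .$$
Here $Ns^{k-1}\varepsilon^c\le\delta^{k-1}$. Choose $\delta$ with $C\delta^{k-1}\le1/2$. The bound then tends to zero for $h_0=\lfloor\delta's/\log N\rfloor$ with $\delta'$ small. ∎

### D. Proof of Theorem 2

By reducing the tolerance, we may assume $\alpha\ge1/c$. We may also assume $\gamma<1$.

*Step 1. (No crowded flat)* Whp the targets are distinct, and every flat of dimension at most $k-1$ has $O(\log N)$ targets within Euclidean distance $\sqrt d\,\varepsilon$. Indeed, near $Q$ all $(k-1)$-flats are approximated to within $\varepsilon$ by a family of $N^{O(1)}$ flats. For each member, the number of targets within $C\varepsilon$ is binomial with mean $O(N\varepsilon^c)=O(1)$. A Chernoff bound and a union bound give the claim. Fix such an $X$.

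*Step 2. (Serving one target from another)* Let $Q'=[-2k,2k+1]^d$. For distinct $x,y\in Q$, put $v_0=(y-x)/\|y-x\|_2$. Let $R(x,y)\subset(Q')^{k-1}$ consist of the tuples
$$a_j=x+v_j\quad(1\le j\le k-2),\qquad a_{k-1}=x-\sum_{j=0}^{k-2}\mu_jv_j+\zeta .$$
Here $\|v_j\|_2\le1$, the Gram determinant of $v_0,\dots,v_{k-2}$ is at least $1/2$, $\mu_j\in[1,2]$, and $\|\zeta\|_2\le\varepsilon$. This set has the following properties.

1. Its measure is $\gtrsim\varepsilon^c$, since $a_{k-1}$ ranges over the $\varepsilon$-neighborhood of a $(k-1)$-dimensional parallelepiped of volume $\gtrsim1$.
2. Each $a_j$ is within $\varepsilon$ of the affine hull of $x$, $y$ and the other anchors. So one-coordinate sections have measure $O(\varepsilon^c)$.
3. The point $y$ is within $\sqrt d\,\varepsilon$ of the affine hull of $x,a_1,\dots,a_{k-1}$.
4. The point $x$ is within $\varepsilon$ of a convex combination of $y,a_1,\dots,a_{k-1}$.

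Let $Y$ be a set of targets whose agents are already placed, and let $x$ be another target. Put $U=\bigcup_{y\in Y}R(x,y)$. By property 3 and Step 1, a tuple lies in $O(\log N)$ of these sets. So $U$ has measure $\gtrsim|Y|\varepsilon^c/\log N$, and its sections have measure $O(|Y|\varepsilon^c)$.

Draw $k-1$ classes of $n=\lceil N^{\beta(\alpha)+\gamma}\rceil$ uniform anchors in $Q'$. Since $n^{k-1}\varepsilon^c\gtrsim N^{\gamma-1}$, Lemma 4 shows that some tuple lies in $U$ with probability
$$\gtrsim\min\{1,\ |Y|N^{\gamma-1}\}/\log N . \tag{D1}$$
In that case, property 4 places the agent for $x$ with error at most $\varepsilon$ plus the error of the agent for $y$.

*Step 3. (Rounds)* Place one task agent exactly. In each round, choose new anchors that serve at least the expected number of remaining targets. While $|Y|<N^{1-\gamma}$, (D1) multiplies $|Y|$ by $\gtrsim N^\gamma/\log N$. So $|Y|\ge N^{1-\gamma}$ after $O(1)$ rounds.

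Now keep $Y$ fixed. Each further round serves a fraction $\gtrsim1/\log N$ of the remaining targets, and $O(\log^2N)$ rounds serve them all. The errors are $O(\varepsilon)$, and there are $O(n\log^2N)$ relays. Since $\gamma$ is arbitrary, Lemma 2 gives the upper bound. Theorem 1 supplies the matching exponent. ∎

### E. Proof of Theorem 3

Since $k/c>2/d$, we may assume $2/d<\alpha<k/c$. Take $1/\varepsilon$ to be an integer. Whp the targets are pairwise more than $4\varepsilon$ apart in the maximum norm. In this proof, $L$ denotes a factor bounded by a fixed power of $\log N$, which may change from line to line.

*Step 1. (Chains among seeds)* Put $M=1+(k-1)d$. Choose generic points $o_0,\dots,o_{M-1}$ inside $Q$, and let $o_M$ be their centroid. Any $M$ of these $M+1$ points affinely span $\mathbb R^d$. Divide the indices $1,\dots,M-1$ into $d$ groups of size $k-1$.

For points $a_j$ near $o_j$, consider weights $\lambda=(\lambda_0,\dots,\lambda_{M-1})$ with
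$$\sum_{j<M}\lambda_j=1,\qquad\sum_{j<M}\lambda_ja_j=a_M,\qquad|\lambda_j-1/M|\le r_0 . \tag{E1}$$
Let $y_i$ be the $\lambda$-weighted barycenter of $a_0$ and the first $i$ groups. Then $y_0=a_0$ and $y_d=a_M$, and $y_i$ is a convex combination of $y_{i-1}$ and group $i$. Call these $k+1$ points the $i$-th *link*.

Fix a small $r_0$, and then small disjoint balls $B_j\subset Q$ around the $o_j$, so that the following hold for all $a_j\in B_j$.

- Any $M$ of the $a_j$ affinely span $\mathbb R^d$.
- The solutions of (E1) form a polytope of dimension $(k-2)d$ and volume $\gtrsim1$. For $k=2$ it is a single point, with counting measure.
- In every link the convex weights are $\gtrsim1$, and $y_{i-1}$ and group $i$ are uniformly affinely independent.

By the last property, for fixed $a$ the vector $\lambda$ is a Lipschitz function of $(y_1,\dots,y_{d-1})$, with a uniform constant.

Put $s=k\lceil\varepsilon^{-c/k}\rceil\lceil\log^2N\rceil$ and $A=N/s$. Then $1\le s^k\varepsilon^c\le L$, and $A$ is at least a positive power of $N$. Among the first $N/2$ targets, take as *seeds* the first $s$ in each $B_j$. Whp they exist, and they are then independent and uniform in their balls. Their agents stay exactly on target. A *seed tuple* has one seed from each ball.

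Partition $Q$ into cells of side $\varepsilon$. A tuple of $d-1$ cells is *admissible* for a seed tuple if it contains $(y_1,\dots,y_{d-1})$ for a set of $\lambda$ of positive measure. By the Lipschitz property, each seed tuple has $\gtrsim\varepsilon^{-(k-2)d}$ admissible cell tuples.

For each admissible pair, fix $M-d$ affinely independent choices of such $\lambda$, and call each choice a *chain*. Their vectors $(\lambda,-1)$ span the $(M-d)$-dimensional space of affine dependencies of the seed tuple. There are $N^{O(1)}$ chains in all.

*Step 2. (Properties of the seeds)* Whp the following hold.

- (P1) Every point of $Q$ is within $2\varepsilon$ of a flat spanned by $k$ seeds.
- (P2) A cell tuple is admissible for at most $L$ seed tuples.
- (P3) If $j\ge1$ of the cells are prescribed, then $O((s/\varepsilon)^{(k-1)(d-1-j)})$ cell tuples agree with them and are admissible for some seed tuple.

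For (P1), fix a cell center $x$ and a small constant $\nu>0$. Let $U\subset B_0^k$ consist of the tuples in which $a_k$ is within $\nu\varepsilon$ of a convex combination of $x,a_1,\dots,a_{k-1}$ with all weights at least $\nu$. Such a tuple spans a flat within $\varepsilon$ of $x$, and the sections of $U$ have measure $O(\varepsilon^c)$.

Also, $U$ has measure $\gtrsim\varepsilon^c$. To see this, take $a_1$ in the inner half of $B_0$, take $x,a_1,\dots,a_{k-1}$ uniformly affinely independent, and let all weights except that of $a_1$ range over $[\nu,2\nu]$. By Lemma 4, a set of $k\lceil\varepsilon^{-c/k}\rceil$ seeds succeeds with probability $\gtrsim1$. There are $\lceil\log^2N\rceil$ independent trials, so a union bound over the cells proves (P1).

For (P2), fix a link and the cells of its ends that are not seeds. The link contains at most $k$ seeds. Call a choice of them compatible if each lies within $C\varepsilon$ of the affine hull of the other $k$ points, with cells represented by their centers. Admissibility implies compatibility.

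Condition on any proper subset of the seeds of the link. The probability of $\ell$ disjoint compatible completions is at most $(Cs^k\varepsilon^c)^\ell/\ell!$. For $\ell=\lceil\log^{2k+1}N\rceil$, this is smaller than every power of $1/N$. So whp it happens for no choice of link, cells and subset.

The sunflower lemma [14] states that more than $r!\,\ell^r$ sets of size $r$ include $\ell$ sets whose pairwise intersections all coincide. Each link therefore has at most $k!\,\ell^k$ compatible choices. Multiplying over the $d$ links proves (P2).

For (P3), determine the remaining cells one at a time, each adjacent along the chain to a known cell. The new cell lies within $C\varepsilon$ of a flat through the known cell's center and $k-1$ seeds. This leaves $O(s^{k-1}\varepsilon^{-(k-1)})$ possibilities.

From now on, fix seeds with these properties.

*Step 3. (Useful seed tuples)* Given a collection of chains, let $K$ be the space of real functions $f$ on the seeds that satisfy $f(a_M)=\sum\lambda_jf(a_j)$ for each chain. It contains the affine functions. Write $\dim K=d+1+t$. Call a seed tuple *useful* if some $f\in K$ is not affine on it.

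There are $\gtrsim ts^M$ useful tuples. This is clear if half of all tuples are useful, since $t\le(M+1)s$. Otherwise, consider any tuple that is not useful. The functions in $K$ vanishing on it form a space of dimension $t$, so at least $t$ seeds lie in the union of their supports. Substitute one such seed for the tuple's member in the same ball. Some $f\in K$ now vanishes at $M$ affinely spanning members and not at the remaining one, so the new tuple is useful. Each useful tuple arises at most $(M+1)s$ times, which proves the claim.

For a useful seed tuple and any cell tuple admissible for it, one of the corresponding chains lowers $\dim K$ by one.

*Step 4. (Finding the chains)* Use the second half of the targets in batches. Each batch consists of $d-1$ sets of $\lfloor N/\log^2N\rfloor$ targets. From each set keep a Poisson number of targets, with mean half its size. Whp these numbers do not exceed the sizes in any of the $O(\log N)$ batches used. We may therefore assume that, for each position $i\le d-1$, the cells are occupied by the $i$-th set independently with probability $q$, where
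$$N\varepsilon^d/L\le q\le N\varepsilon^d .$$
A cell tuple is occupied if each of its cells is occupied in the corresponding position.

Suppose a batch starts with $t=t_0\ge1$. Fix any list of at most $t_0$ further chains that leaves $t\ge t_0/2$. Consider the cell tuples that are admissible for a useful seed tuple and share no cell, in the same position, with the list. Let $\mu$ be the expected number of these that are occupied.

Since $q(s/\varepsilon)^{k-1}\le LA$, Step 3, (P2) and (P3) give
$$\mu\ge\frac{t_0s^M\varepsilon^{-(k-2)d}q^{d-1}}{L}-t_0LA^{d-2}\ge\frac{t_0A^{d-1}}{L}.$$
Let $\Delta$ be the expected number of ordered pairs of these tuples, equal pairs included, that are both occupied and agree in some position. By (P3), $\Delta\le\mu LA^{d-2}$.

Janson's inequality [15] bounds the probability that none is occupied by
$$\exp(-\mu^2/(2\Delta))\le\exp(-t_0A/L).$$
There are only $N^{O(t_0)}$ lists. So, except with probability smaller than every power of $1/N$, every such list can be extended.

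Choosing chains greedily thus brings $t$ below $t_0/2$ without using any non-seed target twice. After $O(\log N)$ batches, $t=0$. For each chosen chain, move the agents of the occupying targets to $y_1,\dots,y_{d-1}$. Move every other non-seed agent onto a flat given by (P1). All displacements are at most $2\varepsilon$, so the positions are distinct.

*Step 5. (Orientation)* Every link, and every use of (P1), gives an affine dependency among at most $k+1$ agents. A function annihilated by all these dependencies is affine on the seeds, and hence on all agents. Each dependency is a linear combination of dependencies of minimal support contained in its own support. Since the positions are distinct, these minimal supports are equilibrium units.

Take the minimal dependencies as the rows of a matrix, and choose $d+1$ affinely independent seeds as leaders. The follower columns are linearly independent, because an affine function vanishing on the leaders is zero. Select rows that give a nonsingular square submatrix on these columns. Using a nonzero term of its determinant, order the rows so that the diagonal entries are nonzero. These rows are the follower rows of the required Laplacian $\Omega$. ∎

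### F. Proof of Theorem 4

By Theorem 1, only the construction is needed. Put
$$p=c\alpha-k,\qquad g=(k-1)(\alpha+1),\qquad\theta=g/p=1/\rho(\alpha).$$
Then $d\alpha=g+p+1$.

*Step 1. (Template)* Fix a large integer $H$, and put $J=\lfloor H\theta\rfloor\ge1$. Form a tree from a path of relay vertices $y_1,\dots,y_H$ by attaching $\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$ target vertices to $y_i$. Its edge set $E$ has $H-1$ *path edges* and $J$ *target edges*. Any $m$ consecutive relays carry fewer than $m\theta+1$ target edges.

Give a target edge the cost $\kappa(e)=p$ and a path edge the cost $\kappa(e)=p+1$. Write $\kappa(F)$ for the total cost of $F\subseteq E$.

Let $u_e,v_e$ be the ends of $e$, with $u_e$ nearer to $y_1$. Give $e$ its own anchors $a_{e,1},\dots,a_{e,k-1}$. An *exact template* places all these points inside $Q$ so that
$$a_{e,k-1}=\lambda_{e,1}u_e+\lambda_{e,2}v_e+\sum_{j\le k-2}\lambda_{e,j+2}\,a_{e,j}, \tag{F1}$$
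with $\lambda_e$ in the open probability simplex. The $\lambda_e$ and all points other than the $a_{e,k-1}$ are free parameters. For almost all parameters, any $k$ of the $k+1$ points of each edge are affinely independent. Let $T_e$ be the $(k-1)$-dimensional direction space of their flat.

Let $G_e$ be the exterior product of the $k$ vectors from $a_{e,k-1}$ to the other points of $e$. It is a polynomial in the positions and vanishes at exact templates. Differentiate it in the relay positions $y=(y_1,\dots,y_H)$, holding targets and anchors fixed. By (F1), the derivative vanishes exactly when
$$\lambda_{e,1}\dot u_e+\lambda_{e,2}\dot v_e\in T_e, \tag{F2}$$
where $\dot v_e=0$ for a target edge. Let $r_F$ be the largest rank of the Jacobian in $y$ of $G_F=(G_e)_{e\in F}$ over exact templates. Its minors are polynomials in the parameters, so this rank is attained on an open set of full measure.

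*Step 2. (Rank inequality)* For every nonempty $F$,
$$\alpha r_F-\kappa(F)\ge1,\quad\text{with strict inequality if $F$ contains a target edge.} \tag{F3}$$

Since the template is a tree, the subspaces $T_e$ can be prescribed arbitrarily. Impose the conditions (F2) for $e\in F$ in order: at relay $i$, first the path edge entering it, then its target edges. Let $W$ be the space of values of the current $\dot y_i$ allowed so far. Choose each $T_e$ in general position with respect to $W$. There are three cases.

- If $i=1$, or the entering edge is not in $F$, then $W=\mathbb R^d$ on entry.
- An entering edge in $F$ adds $c$ to the rank. It replaces $W$ by $W+T_e$, of dimension $\min\{d,\dim W+k-1\}$.
- A target edge in $F$ replaces $W$ by $W\cap T_e$, of dimension $\max\{0,\dim W-c\}$. It adds the drop in dimension to the rank.

Divide the relays into runs, starting a new run whenever $W=\mathbb R^d$ on entry. Suppose $W$ becomes zero in a run. Take the $m$ relays from the start of the run through the last relay of the run at which this happens. Their target edges in $F$ and the $m-1$ path edges between them form a *block*.

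Each of these path edges is in $F$ and raises $\dim W$ by exactly $k-1$. The block therefore adds rank
$$c(m-1)+d+(k-1)(m-1)=dm .$$
Its cost is strictly less than
$$(m-1)(p+1)+p(m\theta+1)=\alpha dm-1 .$$
Every edge of $F$ outside the blocks adds rank $c$. For such an edge, $\alpha c-\kappa(e)$ equals $k\ge2$ if it is a target edge and $k-1\ge1$ if it is a path edge. Summing these contributions proves (F3).

*Step 3. (Approximate copies)* Fix $\eta\in(0,1)$. Choose a compact set of parameters, of relative measure at least $1-\eta^J/8$, on which the affine independence above holds and all ranks $r_F$ are attained. Let $\mathcal M$ be the corresponding compact set of position lists. Call $x\in Q^J$ *good* if its slice of this parameter set has relative measure at least $1/2$. The tuples that are not good have measure at most $\eta^J/4$.

Divide the targets into $J$ classes of size $N'=\lfloor N/J\rfloor$, one for each target edge, and set aside the remainder. For each anchor of the template, draw a class of $n=\lceil N^{1-\gamma}\rceil$ uniform points in $Q$. The constant $\gamma>0$ is chosen below.

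A *copy* consists of one member of every class and points $y_i\in\varepsilon\mathbb Z^d$, such that the whole list is within $2\varepsilon$ of $\mathcal M$ in the maximum norm. Put $q_e=Nn^{k-1}\varepsilon^c$ for target edges and $q_e=n^{k-1}\varepsilon^c$ for path edges. Then $q_e\asymp N^{-\kappa(e)-(k-1)\gamma}$. Define
$$\mu=\varepsilon^{-dH}\prod_{e\in E}q_e .$$

For a fixed good target tuple $x$, the expected number of copies using it is
$$\gtrsim\mu/N^J . \tag{F4}$$
To prove this, fix the free points. Then (F1) maps $(\lambda_e)_e$ affinely into a flat of codimension $c|E|$, with volume factor bounded below on the compact parameter set. Thicken the image by $\varepsilon$ in the normal directions and integrate over the free points other than $x$. This shows that the relay and anchor positions completing $x$ to within $\varepsilon$ of $\mathcal M$ have volume $\gtrsim\varepsilon^{c|E|}$. Rounding $y$ to the grid gives (F4).

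In any copy, each point of an edge lies within $C\varepsilon$ of the affine hull of the other $k$ points. So, given $y$ and all but one of the random points of an edge, that edge is feasible with probability $O(\varepsilon^c)$. Different edges use different classes. In particular, the expected total number of copies is $O(\mu)$.

*Step 4. (Conflicts)* Let $\Delta$ count the ordered pairs of copies, equal pairs included, that share a target. Averaging over targets and anchors, we claim that
$$\mathbb E\Delta\lesssim\mu^2/N . \tag{F5}$$

Condition on the points of the first copy, and fix which of its targets and anchors the second copy shares. There are $O(1)$ such patterns. Let $F$ be the set of edges for which all the anchors, and the target if there is one, are shared.

There are $O(\varepsilon^{r_F-dH})$ possible relay lists $y'$ for the second copy. Indeed, $G_F$ is now a fixed polynomial map of $y'$ with bounded derivatives. At every possible $y'$ it has size $O(\varepsilon)$, and by compactness some $r_F\times r_F$ minor of its Jacobian is bounded away from zero. Take a cube of small constant radius around such a $y'$, and fix the other $dH-r_F$ coordinates. The corresponding $r_F$ components of $G_F$ are then a bi-Lipschitz function of the remaining coordinates, so only $O(1)$ grid points qualify. A bounded number of these cubes covers all possible $y'$.

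Every edge outside $F$ has an unshared random point. Its expected number of feasible choices is therefore $O(q_e)$, or $O(q_e/N)$ if its target is shared. The expected number of second copies is thus at most a constant times
$$\varepsilon^{r_F-dH}\prod_{e\notin F}q_e\asymp\mu\,N^{-(\alpha r_F-\kappa(F))+(k-1)\gamma|F|} . \tag{F6}$$

There are finitely many $F$. By (F3), we can choose $\gamma$ so small that (F6) is $O(\mu/N)$ when $F$ contains a target edge and $O(\mu)$ otherwise. In the latter case, the shared target lies on an edge outside $F$, which supplies a further factor $1/N$. This proves (F5).

*Step 5. (Packing)* Whp $X$ has two properties:

- $\mathbb E[\Delta\mid X]\le\mu^2\log N/N$, by Markov's inequality.
- At most a fraction $\eta^J/2$ of the $(N')^J$ target tuples are not good. This follows from Chebyshev's inequality, since that fraction has variance $O(1/N)$.

Fix such an $X$. Suppose at least $\eta N'$ targets remain unused in each class. Draw fresh anchors, and let $Z$ count the copies on unused targets. By (F4), $\mathbb EZ\gtrsim\mu$, whichever targets remain.

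By Turán's bound for independent sets, at least $Z^2/\Delta$ of these copies have pairwise disjoint targets, where $0/0=0$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z^2/\Delta]\ge(\mathbb EZ)^2/\mathbb E\Delta\gtrsim N/\log N .$$
Choose anchors that attain this bound, use these copies, and repeat. After $O(\log N)$ rounds, at most $\eta N+J$ targets remain. The anchors cost $O(n\log N)=o(N)$ relays.

For each chosen copy, place $y_1$ by Lemma 2. Then follow the tree, placing $v_e$ at the affine combination of $u_e$ and the $k-1$ anchors obtained by solving (F1) for the nearby exact template. The coefficients are bounded and $H$ is fixed, so all errors are $O(\varepsilon)$. Place the remaining task agents by Lemma 2. The number of relays is at most
$$\frac{H+d}{\lfloor H\theta\rfloor}\,N+d\eta N+o(N).$$
Taking $H$ large and $\eta$ small makes the coefficient of $N$ arbitrarily close to $1/\theta=\rho(\alpha)$. Lemma 2 turns the result into an EUC framework. ∎

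### G. Proof of Corollary 1

For the lower bound, take $N=\lfloor\delta\varepsilon^{-c/k}\rfloor$ with $\delta$ small. For $h\le N$, (2) is at most $2^{-N}(2N/\varepsilon)^{(k-1)h+d(d+1)}$. The sum over $h\le\delta'N/\log(1/\varepsilon)$ is less than 1 when $\delta'$ and $\varepsilon$ are small. Some shape therefore needs more relays.

For the upper bound, it suffices to find $O(\varepsilon^{-c/k})$ anchors whose spanned $(k-1)$-flats pass within $\varepsilon/2$ of every point of $Q$. This covering estimate is known [9], and a short proof is included for completeness.

Write $x=(x',x'')\in[0,1]^{k-1}\times[0,1]^c$. Fix a simplex $v_1,\dots,v_k$ in $\mathbb R^{k-1}$ in which every such $x'$ has barycentric coordinates $\lambda_j\ge\lambda_*>0$. Put $b=\lceil(2/\varepsilon)^{1/k}\rceil$. For each $j$, use the $O(b^c)$ anchors
$$(v_j,z),\qquad z\in b^{-j}\mathbb Z^c,\quad\|z\|_\infty\le(1+1/\lambda_*)\,b^{1-j}.$$
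Starting from $r_0=x''$, let $z_j$ be a point of $b^{-j}\mathbb Z^c$ nearest to $r_{j-1}/\lambda_j$, and put $r_j=r_{j-1}-\lambda_jz_j$. By induction, $(v_j,z_j)$ is an anchor and $\|r_j\|_\infty\le b^{-j}$. Hence $\sum\lambda_j(v_j,z_j)$ is within $\varepsilon/2$ of $x$, and Lemma 2 completes the proof. ∎
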